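# An Elementary Proof of the Visibility Separation for Obedient Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that acts through recommendations can measure only the transitions its receivers agree to trigger. Anonymous (2026) exhibit a two-stage system in which public and private recommendations have the same known-model value, yet minimax regret under adverse sequential-equilibrium selection is linear in the first case and logarithmic in the second. We give a shorter, self-contained proof of their full theorem. The adverse equilibrium comes from maximizing a function on a finite set, which replaces a fixed-point argument. The logarithmic lower bound comes from a pathwise inequality between the two models' regrets, which replaces a reduction to hypothesis testing. The deepest inequality used is Jensen's, and the resulting bounds are explicit at every horizon.

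## 1 Introduction

When strategic receivers carry out a learner's experiments, what can be learned depends on what each receiver sees. The main theorem of Anonymous (2026, Theorem 1) makes this precise. An unknown transition is exposed only when two receivers disagree. Private recommendations can force disagreement with positive probability in every equilibrium. Obedient public recommendations always leave an equilibrium in which the transition stays hidden.

The difficulty lies in the lower bounds, which must cover every mechanism and every adaptive learner. One must first extend obedient play to a sequential equilibrium, although obedience imposes nothing off the prescribed path. One must then turn the cost of disagreement into logarithmic regret. The original proof uses a constrained Nash fixed point for the first task. For the second it uses a testing reduction, the chain rule for relative entropy, and the Bretagnolle–Huber inequality. We show that the instance is structured enough to need none of these.

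The simplification has three parts.

**Selection by finite maximization.** The last stage is a potential game. Maximizing its expected potential gives pure terminal strategies at all histories at once, and these automatically follow the on-path recommendations (Lemma 3).

**One incentive inequality.** With actions coded as signs, a single inequality gives strict dominance, public agreement, and the cost of disagreement (Lemma 2). Each mechanism used by the learner repeats one channel twice, so the same inequality verifies all of them (Lemma 4).

**A lower bound without a test.** On every history, the regrets $L_+,L_-$ under the two models are nonnegative and have a fixed sum. The inequality $e^{L_+}(1+L_-)\ge 1+L_++L_-$ then gives the logarithmic bound in one display.

## 2 Related Work

The model, the theorem, and the only earlier proof we know are due to Anonymous (2026, Appendix A.1). We keep their plan of selecting obedient play for the lower bounds and testing before committing for the upper bound. The signal channels, the bias–disagreement envelope, the use of first-stage trembles, and the observation that off-path play is worth at most $\kappa$ to a deviator are also theirs. Their oracle channel is the familiar persuasion signal of Kamenica & Gentzkow (2011). We prove everything we use and invoke none of their lemmas.

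Maximizers of a potential are pure equilibria (Monderer & Shapley, 1996), and the same holds for expected potentials under incomplete information (see, e.g., Syrgkanis, 2015). We apply this known observation to the perturbed games that define consistent beliefs (Kreps & Wilson, 1982).

Logarithmic regret bounds by change of measure go back to Lai & Robbins (1985). The testing route of the original proof resembles that of Bubeck et al. (2013). Garivier et al. (2019) avoid test events by applying data processing to bounded random variables. We also avoid events, by applying Jensen's inequality to the likelihood ratio. That step is standard: it is the easy half of the Donsker–Varadhan formula, and it is one step in the usual proof of the Bretagnolle–Huber inequality (Tsybakov, 2009). Our pathwise inequality makes this step sufficient by itself.

## 3 Model: Signals, Obedience, and Regret

We use the model of Anonymous (2026), writing $-1,+1$ for their actions, labels, and targets $0,1$. Fix
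$$0<\kappa<\gamma/2<1/2,\qquad 0<\Delta<1/2,\qquad 0<q\le1 .$$
Two receivers know $\theta\in\{-\Delta,+\Delta\}$, and the learner does not. There are $T$ reset episodes, each with two stages.

At stage $h$, a fair target $w_h\in\{\pm1\}$ is drawn independently of everything earlier. The learner sees it and sends labels $r_{1,h},r_{2,h}\in\{\pm1\}$, possibly with auxiliary messages from finite alphabets. The receivers simultaneously choose $a_{1,h},a_{2,h}\in\{\pm1\}$ and then observe both actions and the next state. Receiver $i$ has perfect recall and maximizes the expectation of $u_{i,1}+u_{i,2}$, where
$$u_{i,h}=\mathbf 1\{a_{i,h}=w_h\}+\kappa\,\mathbf 1\{a_{1,h}=a_{2,h}\}.$$
With $D_h=\mathbf 1\{a_{1,h}\ne a_{2,h}\}$, the states are drawn as
$$S_2\sim\mathrm{Bernoulli}(qD_1),\qquad S_3\sim\mathrm{Bernoulli}\big(\tfrac12+\theta S_2D_2\big).$$

A *mechanism* $\pi$ is a causal signaling rule announced before the episode. It may use hidden correlated randomness and react to earlier actions, including deviations. It takes no reports and has no access to $\theta$. In the *public* architecture both receivers see all signals. In the *private* architecture each sees its own. Chance moves of probability zero are deleted from the resulting finite game.

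The *prescribed law* is the law of the episode when both receivers follow their labels. An information set is *on path* if this law gives it positive probability. A mechanism is *obedient* (dynamically $\gamma$-obedient) if, at every on-path information set, following throughout earns at least $\gamma$ more than any plan that starts by switching. In this comparison the other receiver always follows.

A *sequential equilibrium* is a strategy profile that is optimal at every information set under consistent beliefs. Beliefs are consistent if they are limits of the Bayes beliefs of fully mixed profiles converging to that profile. Let $\mathcal Q^\pi_\theta$ be the set of episode laws induced by sequential equilibria. The parameter affects only $S_3$, which comes after all actions and enters no receiver's utility. Hence neither obedience nor the set of equilibria depends on $\theta$.

The learner's payoff is $\theta x$, where $x=(a_{1,2}+a_{2,2})/2$. For architecture $\mathsf A$, the robust oracle value is
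$$V^{\rm rob}_{\theta,\mathsf A}=\sup_{\pi\text{ obedient}}\ \inf_{\nu\in\mathcal Q^\pi_\theta}\theta\,\mathbb E_\nu x .$$
The prescribed value $V^{\rm pres}_{\theta,\mathsf A}$ uses the prescribed law in place of the infimum. The unique-action-outcome value $V^{\rm uao}_{\theta,\mathsf A}$ restricts the supremum to obedient mechanisms whose equilibria all give the same terminal action law.

The learner logs targets, signals, actions, and states, but no payoffs. An *algorithm* chooses an obedient $\pi_t$ from $T$, a random seed, and the earlier logs. A *selector*, which may be adaptive, randomized, and aware of $\theta$, then chooses a sequential equilibrium $\sigma_t$. Minimax regret is
$$\mathcal R_{\mathsf A}(T)=\inf_{\text{algorithms}}\ \sup_{\theta,\ \text{selectors}}\ \mathbb E\sum_{t=1}^T\Big[V^{\rm rob}_{\theta,\mathsf A}-\theta\,\mathbb E_{\theta,\pi_t,\sigma_t}x\Big]_+ .$$

## 4 The Separation with Explicit Bounds

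The statement below contains every assertion of Theorem 1 of Anonymous (2026), over the same parameter range, and adds constants for the private rate. The squared Hellinger distance between two laws is $1-\sum_z\sqrt{P(z)Q(z)}$.

**Theorem 1** (Visibility separation)**.** *Put*
$$\mu=\gamma-\kappa,\qquad b=\frac{1-\mu}{1+\mu},\qquad c=\frac{2\kappa}{1+\mu},\qquad \eta=\log\frac{1+2\Delta}{1-2\Delta},$$
$$d_\gamma=\frac{1-\gamma^2}{2},\qquad H=q\,d_\gamma^2\Big(1-\sqrt{1-4\Delta^2}\Big).$$
*For both models and both architectures, $V^{\rm rob}=V^{\rm pres}=V^{\rm uao}=\Delta b$. For every $T\ge1$,*
$$\mathcal R_{\rm pub}(T)=\Delta bT,\qquad \frac{c\,\log(1+2\Delta bT)}{2(c+\eta)}\ \le\ \mathcal R_{\rm priv}(T)\ \le\ \Delta b\Big(3+\frac{\log T}{H}\Big).$$
*In particular, $\mathcal R_{\rm priv}(T)=\Theta(\log T)$. The private upper bound uses only mechanisms with unique action outcomes. Its diagnostic mechanism has disagreement probability $d_\gamma$ at each stage and separates the two models by squared Hellinger distance $H$.*

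Obedience forces each terminal label to predict the target well enough to be strictly dominant. Public receivers share one prediction, so their labels agree and nothing is learned. Private labels can differ, but disagreement with probability $d$ lowers the largest attainable bias $|\mathbb Ex|$ from $b$ to at most $b-cd$.

Under following, an episode informs the learner only through the vote $Y=S_2D_2(2S_3-1)\in\{-1,0,1\}$. The log-likelihood ratio of a whole run is $\eta$ times the sum of the votes. Publicly this sum is zero. Privately its mean is at most a constant times the regret, which forces the logarithm. Appendix A gives the complete proof.

## 5 Discussion

Two features of the instance make the proof short. The receivers share their coordination reward, so terminal equilibria can be found by maximization. The two models give the learner opposite payoffs, so their regrets are complementary on every history. The argument also shows that both lower bounds survive if the selector must use pure equilibria and cannot see $\theta$. We do not claim that the private constants are sharp. The payoff-relevant variant and the closure characterization in Anonymous (2026) are separate results and are not treated here.

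## A Elementary Proof of the Separation

### A.1 Stage Incentives and Equilibrium Selection

All the incentive arguments rest on one calculation within a stage, so we drop the stage index. Since $u_i=\frac{1+\kappa}2+\frac12a_i(w+\kappa a_j)$, receiver $i$ gains
$$r_iw+\kappa\,r_ia_j$$
by following rather than switching. Let $D=\mathbf 1\{r_1\ne r_2\}$, so that $r_1r_2=1-2D$. Against an opponent who follows, the expected gain at an information set $I$ is at least $\gamma$ exactly when
$$\mathbb E[r_iw\mid I]\ \ge\ \mu+2\kappa\,\mathbb E[D\mid I].\tag{1}$$
If (1) holds, the expected gain against *any* opponent strategy is at least $\mu-\kappa=\gamma-2\kappa>0$. Thus **(1) makes following strictly dominant within the stage.**

An obedient mechanism satisfies (1) at every on-path terminal information set. Write $v(\pi)=\mathbb Ex$ and $d(\pi)=\mathbb ED_2$ under its prescribed law. Neither depends on $\theta$.

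**Lemma 2** (Cost of disagreement)**.** *Every obedient $\pi$ satisfies $|v(\pi)|+c\,d(\pi)\le b$. If $\pi$ is public, then $d(\pi)=0$.*

*Proof.* Work at stage two under the prescribed law. Fix $s\in\{\pm1\}$, and let $m=1+sx$ be the number of labels equal to $s$. Multiply (1) by $\mathbf 1\{r_i=s\}$, take expectations, and sum over $i$. This gives $\mathbb E[m\,sw]\ge\mathbb E[m(\mu+2\kappa D)]$. Since $w$ is fair, $m\le2$, and $mD=D$,
$$2\ \ge\ \mathbb E[m(1+sw)]\ \ge\ (1+\mu)(1+sv)+2\kappa d .$$
Dividing by $1+\mu$ gives $sv+cd\le b$.

Public receivers have the same information $I$. By (1), both labels equal the sign of $\mathbb E[w\mid I]$, so they agree. □

To use this bound against a learner, the selector needs an equilibrium that induces the prescribed law.

**Lemma 3** (Selection by a potential)**.** *Every obedient mechanism has a pure sequential equilibrium, the same for both models, that induces its prescribed law.*

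*Proof.* Let each receiver independently switch its first label with probability $\varepsilon\in(0,1)$. Every terminal information set then has positive probability. Among the finitely many pairs $f=(f_1,f_2)$ of pure terminal strategies, choose one maximizing the expectation of the stage-two quantity
$$\Phi=\mathbf 1\{a_1=w\}+\mathbf 1\{a_2=w\}+\kappa\,\mathbf 1\{a_1=a_2\}.$$
Because $\Phi-u_i$ does not involve $a_i$, the strategy $f_i$ is a best response to $f_j$ at every terminal information set.

Let $\varepsilon\to0$ along a sequence on which $f$ is constant and the Bayes beliefs converge. The best-response inequalities pass to the limit. Adding trembles of size $\varepsilon$ to $f$ does not affect beliefs about what precedes the terminal actions. The limit beliefs are therefore consistent with the profile $\sigma$ that follows at stage one and then plays $f$.

At an on-path terminal set, the limit belief is the posterior under the prescribed law. There (1) holds, so $f_i$ follows by dominance. Hence $\sigma$ induces the prescribed law.

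It remains to check optimality at stage one. A plan that follows there cannot improve on $\sigma$, since $f_i$ is a best response. A plan that switches loses at least $\gamma$ against an opponent who always follows. The opponent's use of $f_j$ changes only its own terminal action, and so changes the deviator's payoff by at most $\kappa<\gamma$. □

For the upper bounds, the learner needs mechanisms that leave the selector no choice. A *channel* is a conditional law of $(r_1,r_2)$ given $w$. To *repeat* it is to use it independently at both stages, after every history, with no other messages.

**Lemma 4** (Repeated channels)**.** *Suppose a channel satisfies (1) when each receiver conditions on its own label. Then repeating it privately is obedient, and following everywhere is the only sequential-equilibrium strategy profile. If $r_1=r_2$ always, the same holds publicly.*

*Proof.* The stage-two target and labels are independent of the first stage under every strategy profile. So (1) holds at every terminal information set, on or off path, under any consistent belief. Following is strictly dominant there and has margin $\gamma$ against a follower. The resulting expected terminal payoff does not depend on first-stage play. Stage one thus reduces to the same one-stage game, where (1) again gives dominance and margin $\gamma$. If the labels always agree, publishing them reveals nothing more. □

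### A.2 Oracle Values and Regret

*Proof of Theorem 1.* **Oracle values.** For $s\in\{\pm1\}$, the *$s$-oracle* repeats the following channel with a common label $r$. If $w=s$, send $s$. If $w=-s$, send $s$ with probability $b$ and $-s$ otherwise. Then $D=0$ and
$$\mathbb E[rw\mid r=s]=\frac{1-b}{1+b}=\mu,\qquad \mathbb E[rw\mid r=-s]=1,\qquad v=sb .$$
Lemma 4 applies in both architectures. Taking $s$ to be the sign of $\theta$ gives the first inequality in
$$\Delta b\le V^{\rm uao}\le V^{\rm rob}\le V^{\rm pres}\le\Delta b .$$
The others follow from the definitions, Lemma 3, and Lemma 2, in that order. Under every selector, the correct oracle therefore loses $0$ per episode and the wrong one loses $2\Delta b$.

**Likelihoods.** Fix a mechanism and suppose the receivers follow. Let $P_0$ be the law the episode log would have if $S_3$ were a fair coin. Only the draw of $S_3$ depends on $\theta$, so a log $z$ has probability
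$$P_\theta(z)=P_0(z)\,\big(1+2\theta Y(z)\big),\qquad Y=S_2D_2(2S_3-1).\tag{2}$$

**Upper bounds.** Choosing an oracle by a fair coin gives $\mathcal R_{\rm pub}(T)\le\Delta bT$.

The private *diagnostic* repeats the channel $r_i=w\xi_i$, where $\xi_1,\xi_2$ are signs of mean $\gamma$, independent of each other and of $w$. Since $w$ is fair, $r_i$ is independent of $(\xi_1,\xi_2)$. The expected gain from following is thus
$$\mathbb E[r_iw+\kappa r_1r_2\mid r_i]=\mathbb E[\xi_i+\kappa\xi_1\xi_2]=\gamma+\kappa\gamma^2\ge\gamma,$$
and Lemma 4 applies. The diagnostic has $v=0$, so it loses $\Delta b$ per episode. At each stage it has disagreement probability $\Pr(\xi_1\ne\xi_2)=d_\gamma$, so $P_0(Y\ne0)=qd_\gamma^2$. By (2),
$$\sum_z\sqrt{P_\Delta(z)P_{-\Delta}(z)}=\mathbb E_0\sqrt{1-4\Delta^2Y^2}=1-H .$$

Run the diagnostic for $N=\lceil H^{-1}\log T\rceil$ episodes, or until the horizon if that comes first. Then use the oracle of the likelier model. The diagnostic logs are i.i.d. under every selector. A log sequence that causes an error has true probability at most the geometric mean of its two probabilities. Summing over such sequences bounds the error probability by $(1-H)^N\le1/T$. Regret is therefore at most $\Delta bN+2\Delta b\le\Delta b\,(3+H^{-1}\log T)$.

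**Lower bounds.** Fix any algorithm, and let the selector always use Lemma 3. Let $\mathbb P_\pm$ be the joint law of the seed and the $T$ logs under $\theta=\pm\Delta$. Define
$$L_\pm=\Delta\sum_{t=1}^T\big(b\mp v(\pi_t)\big),\qquad U=\sum_{t=1}^TY_t .$$
By Lemma 2, on every history each summand of $L_\pm$ is nonnegative, and
$$L_\pm\ge\Delta c\sum_{t=1}^Td(\pi_t),\qquad L_++L_-=2\Delta bT.\tag{3}$$
So $L_\pm$ is the regret under $\pm\Delta$, and it suffices to bound $\rho=\max\{\mathbb E_+L_+,\ \mathbb E_-L_-\}$ from below. Given the seed, each $\pi_t$ is the same function of the earlier logs in both models. Multiplying (2) over episodes therefore gives
$$\frac{d\mathbb P_-}{d\mathbb P_+}=\prod_{t=1}^T\frac{1-2\Delta Y_t}{1+2\Delta Y_t}=e^{-\eta U}.\tag{4}$$

*Publicly*, Lemma 2 gives $U=0$ almost surely, so $\mathbb P_-=\mathbb P_+$. Then (3) gives $\rho\ge\Delta bT$.

*Privately*, the mean of $Y_t$ under $\mathbb P_+$, given the seed and the earlier logs, is $2\Delta\Pr_{\pi_t}(S_2D_2=1)\le2\Delta\,d(\pi_t)$. Hence (3) gives $\mathbb E_+U\le2\rho/c$. It also gives, on every history,
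$$e^{L_+}(1+L_-)\ \ge\ (1+L_+)(1+L_-)\ \ge\ 1+2\Delta bT .$$
Using (4), this inequality, and Jensen's inequality in turn,
$$
\begin{aligned}
e^{\rho}\ \ge\ \mathbb E_-[1+L_-]\ &=\ \mathbb E_+\big[(1+L_-)\,e^{-\eta U}\big]\\
&\ge\ (1+2\Delta bT)\,\mathbb E_+e^{-L_+-\eta U}\ \ge\ (1+2\Delta bT)\,e^{-\rho-2\eta\rho/c}.
\end{aligned}
$$
Taking logarithms yields $2(1+\eta/c)\,\rho\ge\log(1+2\Delta bT)$, which is the stated bound. □
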